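\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Shorter Wait: The Regret of Wait-UCB from Hoeffding's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a bandit problem in which each action takes a random time to pay its reward, and a learner with a fixed time budget may abandon an action that runs too long. Sharoff, Mehta and Ganti (2020) proved a logarithmic, problem-dependent regret bound for their algorithm Wait-UCB in this setting. We give a proof of that bound in about one page, using Hoeffding's lemma as the only outside result. It rests on two observations. First, a pull cut off by the deadline is an ordinary pull with a shorter waiting limit, so no renewal argument is needed. Second, after weighting outcomes by their duration, the ratio of mean reward to mean duration is the mean of a single variable in $[0,1]$, so the numerator and denominator need not be estimated separately. The algorithm, the assumptions and the coefficient of $\log T$ are unchanged. The additive term is smaller, and the bound holds against every adaptive policy.
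\end{abstract}

\section{Introduction}

When actions take time, a learner must decide both what to try and how long to persist. Think of a server that runs randomized solvers one after another until a deadline. A short timeout discards runs that were about to succeed, while a long one spends the budget on runs that are stuck. The best solver and timeout have to be learned from the runs themselves.

\citet{SMG} formalized this problem as the \emph{Farewell to Arms} (F2A) framework. Their algorithm, Wait-UCB, ranks each pair of an action and a waiting limit $j$ by its observed reward per unit time plus an exploration bonus. Their main result (their Theorem~2) is an explicit regret bound that is logarithmic in the budget $T$.

Two things make this result harder than the classical analysis of UCB1 \citep{ACF}. The number of pulls is random, and the last pull may cross the deadline. Also, the estimate is a ratio of two dependent sums, and its error must be shown to scale as $\sqrt{j}$ even though durations range up to $j$. The original proof treats the first issue with Wald's identity and optional stopping. For the second, it splits the error in two, bounds one part by Hoeffding's inequality and the other by the Bhatia--Davis and Bernstein inequalities, and inverts the combined bound to match the bonus.

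This note gives a direct argument for each issue.
\begin{itemize}
\item In Section~\ref{sec:rate} we clip each waiting limit at the remaining budget. The clipped durations sum to exactly $T$, and one conditional expectation then handles both the learner and its competitor.
\item In Section~\ref{sec:alg} we show that the ratio estimate obeys Hoeffding's inequality with the sample size $n$ replaced by $n/j$. The proof uses no variance bound and no splitting of the ratio.
\item In Section~\ref{sec:regret} the usual UCB1 count yields the theorem of \citet{SMG} with its exact leading coefficient.
\end{itemize}
The complete proofs are in Appendices~\ref{app:rate}--\ref{app:regret}. None of them uses a result of \citet{SMG}.

\section{The F2A framework}\label{sec:framework}

Fix positive integers $K$, $D$ and $T$, and write $[n]=\{1,\dots,n\}$. An \emph{arm} is a pair $i=(k,j)\in[K]\times[D]$, consisting of a macro-arm $k$ and a waiting limit (or micro-arm) $j$. Macro-arm $k$ has an unknown distribution $Q_k$ on $[0,1]\times[D]$. It describes a potential reward $V$ and a delay $\tau$, which may be dependent.

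The remaining budget starts at $b_1=T$. Epoch $s$ is played if $b_s\ge1$, and runs as follows.
\begin{enumerate}
\item The learner chooses an arm $i_s=(k,j)$ using its past observations.
\item A fresh pair $(V,\tau)$ is drawn from $Q_k$.
\item The learner observes the reward $r_s=V\,\ind{\tau\le j}$ and the duration $c_s=\min\{\tau,j\}$, and the budget becomes $b_{s+1}=b_s-c_s$.
\end{enumerate}
Since $c_s\ge1$, at most $T$ epochs are played. Let $N_i(s)$ be the number of pulls of arm $i$ in the first $s$ epochs. Let $N_i$ be the number in the whole game, including any pull that crosses the deadline.

As in Theorem~1 of \citet{SMG}, let $L$ be the last epoch to finish by time $T$, with $L=0$ if there is none. The learner earns $G=\sum_{s=1}^L r_s$. If $G^{(i)}$ denotes the earnings of the policy that always pulls $i$, the \emph{pseudo-regret} is
\[
R_T=\max_i\E[G^{(i)}]-\E[G].
\]

\section{Related work}

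The closest work is that of \citet{SMG}, to whom the framework, the algorithm and the regret bound are due; see also the thesis of \citet{PK}. F2A is a case of bandits with knapsacks \citep{BKS} with a single resource, where logarithmic bounds for other algorithms were obtained by \citet{DQZL} and \citet{FJ}, among others. Bandits with interruptible tasks were also studied by \citet{CES19,CES20b}.

In this literature a ratio is commonly controlled through separate confidence bounds for its numerator and denominator, as in \citet[Proposition~1]{CES20a} and \citet{HAFB}. The deadline is commonly handled by a Wald-type identity and a bound on the overshoot, as in \citet{CES20b}. Our proof avoids both devices. It does use the familiar idea of charging for time at the optimal reward rate \citep{GKSS}. The comparison of arbitrary timeout schedules with the best fixed timeout goes back to \citet{LSZ}.

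The ingredients of our concentration lemma are classical. Turning a statement about a ratio into one about a linear combination is the method of \citet{Fieller}. Weighting by the denominator is an old device for ratio estimation in survey sampling (\citealp{Lahiri}; see \citealp[Section~6]{AG}). The exponential moment and convexity steps are those of \citet{Hoeffding}. Ratios of the same form arise in self-normalized importance sampling, where other concentration bounds are available \citep{KS,CSTMO}. We do not know a reference for Lemma~\ref{lem:ratio} as stated, although so short an inequality may well have been noticed before. Finally, the count of suboptimal pulls is the argument of \citet{ACF}, which \citet{SMG} also follow.

\section{Reward rates and the deadline}\label{sec:rate}

For an arm $i=(k,j)$ and $(V,\tau)\sim Q_k$, define the mean duration, the reward rate and the gap by
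\[
\mu_i=\E[\min\{\tau,j\}],\qquad
g_i=\frac{\E[V\,\ind{\tau\le j}]}{\mu_i},\qquad
\Delta_i=g^*-g_i,
\]
where $g^*=\max_i g_i$. If each unit of time is priced at $g^*$, a pull of arm $i$ loses $\mu_i\Delta_i$ on average. Our first result says that this accounting survives the deadline, up to one extra pull of each arm.

\begin{theorem}\label{thm:rate}
Every policy satisfies
\[
0\;\le\;g^*T-\E[G]\;\le\;\sum_i\mu_i\Delta_i\bigl(\E[N_i]+1\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The idea is that, with $b$ units of time left, a pull of $(k,j)$ behaves up to the deadline exactly like a pull of $(k,\min\{j,b\})$. Because giving up is allowed, the latter is itself an arm.

\section{Wait-UCB}\label{sec:alg}

Let $\hat g_{i,n}$ be the total reward of the first $n$ pulls of arm $i$ divided by their total duration. The next lemma controls this estimate of $g_i$.

\begin{lemma}\label{lem:ratio}
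Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $0\le X\le1\le Y\le B$. Put $g=\E[X]/\E[Y]$ and $\hat g=\sum_m X_m/\sum_m Y_m$. For every $\epsilon\ge0$ and each sign $\sigma\in\{-1,1\}$,
\[
\Pr\bigl(\sigma(\hat g-g)\ge\epsilon\bigr)\le e^{-2n\epsilon^2/B}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:ratio}. Applying Hoeffding's inequality directly to $X-gY$ would give $B^2$ in place of $B$, which is too weak here. We instead apply Hoeffding's lemma to $X/Y\in[0,1]$ under the distribution weighted by $Y$. Removing the weight costs only one factor of $B$.

Algorithm~\ref{alg:wait} recalls Wait-UCB. For an arm $i=(k,j)$ that has been pulled $n\ge1$ times in $s$ epochs, its bonus is
\[
a_i(s,n)=\alpha_j\frac{\log s}{n}+\beta_j\sqrt{\frac{\log s}{n}},
\qquad
\alpha_j=\frac{8(j-1)}{3},\quad \beta_j=\sqrt2\bigl(\sqrt{j-1}+1\bigr).
\]

\begin{algorithm}[ht]
\caption{Wait-UCB \citep{SMG}}\label{alg:wait}
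\DontPrintSemicolon
\For{$s=0,1,2,\dots$, as long as budget remains}{
Give each arm $i$ the index $\hat g_{i,N_i(s)}+a_i(s,N_i(s))$, or $+\infty$ if $N_i(s)=0$\;
In epoch $s+1$, pull an arm of largest index, breaking ties arbitrarily\;
}
\end{algorithm}

All that we need from these parameters is $\alpha_j\ge0$ and $\beta_j\ge\sqrt{2j}$. With $B=j$ and $\epsilon=a_i(s,n)$, the bound in Lemma~\ref{lem:ratio} is then
\begin{equation}\label{eq:tail}
\exp\bigl(-2n\,a_i(s,n)^2/j\bigr)\le\exp\bigl(-2\beta_j^2(\log s)/j\bigr)\le s^{-4}.
\end{equation}

\section{Regret of Wait-UCB}\label{sec:regret}

\subsection{Number of suboptimal pulls}

The failure probability $s^{-4}$ is the same as for UCB1, so the usual count applies.

\begin{lemma}\label{lem:pulls}
Let $i=(k,j)$ have $\Delta_i>0$, and put $\gamma_i=\beta_j+\sqrt{\beta_j^2+2\alpha_j\Delta_i}$. Under Wait-UCB,
\[
\E[N_i]\le\frac{\gamma_i^2\log T}{\Delta_i^2}+2.
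\]
\end{lemma}

The proof is in Appendix~\ref{app:pulls}.

\subsection{The regret bound}

Combining Theorem~\ref{thm:rate} with Lemma~\ref{lem:pulls} gives the main theorem (Appendix~\ref{app:regret}).

\begin{theorem}\label{thm:regret}
For every F2A problem and every budget $T$, Wait-UCB satisfies
\[
R_T\le\sum_{(k,j):\,\Delta_{k,j}>0}\mu_{k,j}
\left(\frac{\Bigl(\beta_j+\sqrt{\beta_j^2+2\Delta_{k,j}\alpha_j}\Bigr)^2\log T}{\Delta_{k,j}}+3\Delta_{k,j}\right).
\]
The same bound holds if the best constant policy is replaced by any adaptive policy, even one that knows $Q_1,\dots,Q_K$.
\end{theorem}

This is Theorem~2 of \citet{SMG} with its $O(1)$ term equal to $3\Delta_{k,j}$. Their proof gives $(4\pi^2/3)\Delta_{k,j}$ in that position, together with a further $O(1)$ outside the sum. One may prefer to credit the reward of a final pull that crosses the deadline. This raises every policy's earnings by an amount in $[0,1]$, so the theorem then holds with $1$ added to the right-hand side.

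Lemma~\ref{lem:ratio} also implies the concentration bound that it replaces. At confidence $1-\delta$, our two-sided radius and the radius in Lemma~1 of \citet{SMG} are, respectively,
\[
\sqrt{\frac{B\log(2/\delta)}{2n}}
\qquad\text{and}\qquad
\bigl(\sqrt{B-1}+1\bigr)\sqrt{\frac{\log(4/\delta)}{2n}}+\frac{2(B-1)\log(4/\delta)}{3n\E[Y]}.
\]
The first is smaller because $\sqrt B\le\sqrt{B-1}+1$. In particular, the Bernstein correction, which is the source of $\alpha_j$, is unnecessary. Our proof applies unchanged to the algorithm with $\alpha_j=0$ and $\beta_j=\sqrt{2j}$, for which it gives
\[
R_T\le\sum_{(k,j):\,\Delta_{k,j}>0}\mu_{k,j}\left(\frac{8j\log T}{\Delta_{k,j}}+3\Delta_{k,j}\right).
\]

\section{Conclusion and future work}

Clipping at the deadline and weighting by duration reduce the analysis of Wait-UCB to that of UCB1, with no loss in the bound. The proof also shows where there is room to improve. Lemma~\ref{lem:ratio} bounds the total duration of $n$ pulls from below by $n$, which is wasteful for slow arms. This suggests a bonus based on the time spent on an arm in place of its number of pulls. That would be a different algorithm, and we leave its analysis to future work.

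\newpage
\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Suppose that epoch $s$ is played with arm $i_s=(k,j)$ and draw $(V,\tau)$. Define the \emph{clipped arm} $i'_s=(k,\min\{j,b_s\})$. On the same draw, its reward and duration are
\[
r'_s=V\,\ind{\tau\le\min\{j,b_s\}}=r_s\ind{c_s\le b_s},
\qquad
c'_s=\min\{\tau,j,b_s\}=\min\{c_s,b_s\}.
\]
Hence $\sum_s r'_s=G$ and $\sum_s c'_s=T$. Both the arm $i'_s$ and whether epoch $s$ is played are determined before the draw. Given everything before the draw, $g^*c'_s-r'_s$ therefore has mean $\mu_{i'_s}\Delta_{i'_s}$. Summing over $s\in[T]$, with unplayed epochs contributing zero, gives
\[
g^*T-\E[G]=\sum_i\mu_i\Delta_i\E[N'_i]\ge0,
\qquad\text{where } N'_i=\#\{s:i'_s=i\}.
\]
Clipping can turn a different arm into $i=(k,j)$ only when $b_s=j$. This happens at most once, since $b_s$ strictly decreases. Thus $N'_i\le N_i+1$.
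\end{proof}

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

\begin{fact}[Hoeffding's lemma; \citealp{Hoeffding}]
If $W\in[0,1]$ has mean $g$, then $\E[e^{\lambda(W-g)}]\le e^{\lambda^2/8}$ for every real $\lambda$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Put $U=4\sigma\epsilon\,(X/Y-g)-2\epsilon^2$, and define $U_m$ likewise from $(X_m,Y_m)$. Under the probability measure with density $Y/\E[Y]$, the variable $X/Y\in[0,1]$ has mean $g$. Hoeffding's lemma for this measure, with $\lambda=4\sigma\epsilon$, says that $\E[Ye^U]\le\E[Y]$. Since $Y/B\in[0,1]$, convexity of the exponential gives
\[
\E\bigl[e^{YU/B}\bigr]\le\E\Bigl[1-\frac YB+\frac YB\,e^U\Bigr]\le1.
\]
By independence, $M=\exp\bigl(\sum_m Y_mU_m/B\bigr)$ has mean at most $1$. On the event $\sigma(\hat g-g)\ge\epsilon$,
\[
\sum_{m=1}^nY_mU_m=\bigl(4\sigma\epsilon(\hat g-g)-2\epsilon^2\bigr)\sum_{m=1}^nY_m\ge2\epsilon^2n,
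\]
so $M\ge e^{2n\epsilon^2/B}$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:pulls}}\label{app:pulls}

\begin{proof}
For each arm, draw an i.i.d.\ sequence of reward--duration pairs in advance, independently across arms, and reveal the $n$th pair at that arm's $n$th pull. This leaves the law of the game unchanged and defines the estimates for every $n$.

Fix an optimal arm $i^*$. For $s\ge2$, let $F_s$ be the event that, for some $n\in[s]$,
\[
\hat g_{i,n}\ge g_i+a_i(s,n)
\qquad\text{or}\qquad
\hat g_{i^*,n}\le g^*-a_{i^*}(s,n).
\]
Apply Lemma~\ref{lem:ratio} to each of the two arms, with $B$ equal to its waiting limit. By \eqref{eq:tail} and a union bound, $\Pr(F_s)\le2s^{-3}$.

Put $\ell=\gamma_i^2(\log T)/\Delta_i^2$, and note that $\gamma_i^2=2\beta_j\gamma_i+2\alpha_j\Delta_i$. For $s\le T$ and $n>\ell$ we have $(\log s)/n<\Delta_i^2/\gamma_i^2$, so
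\[
a_i(s,n)<\frac{\alpha_j\Delta_i^2}{\gamma_i^2}+\frac{\beta_j\Delta_i}{\gamma_i}=\frac{\Delta_i}{2}.
\]
Suppose that $i$ is pulled in epoch $s+1$ with $n=N_i(s)>\ell$. Its index is finite, so $m=N_{i^*}(s)\ge1$ and $s\ge2$. Then $F_s$ must occur, since otherwise
\[
\hat g_{i,n}+a_i(s,n)<g_i+2a_i(s,n)<g^*<\hat g_{i^*,m}+a_{i^*}(s,m),
\]
and $i$ would not have been chosen. At most $\ell+1$ pulls of $i$ are made with $N_i(s)\le\ell$. Therefore
\[
\E[N_i]\le\ell+1+\sum_{s\ge2}2s^{-3}\le\ell+1+\int_1^\infty2x^{-3}\,dx=\ell+2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
By the first inequality of Theorem~\ref{thm:rate}, no competing policy, constant or adaptive, earns more than $g^*T$ in expectation. The second inequality, applied to Wait-UCB, and Lemma~\ref{lem:pulls} give
\[
R_T\le g^*T-\E[G]\le\sum_i\mu_i\Delta_i\bigl(\E[N_i]+1\bigr)
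\le\sum_{i:\,\Delta_i>0}\mu_i\left(\frac{\gamma_i^2\log T}{\Delta_i}+3\Delta_i\right).\qedhere
\]
\end{proof}

\end{document}
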